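# A short proof of local identifiability for an incidence model with covariates subject to non-random missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trangucci, Chen and Zelner estimate disease incidence by race/ethnicity with a Poisson selection model in which race/ethnicity may be missing not at random. Their main theorem gives rank conditions for local identifiability, and its proof goes through the Fisher information. We show that the theorem is false as printed, because its conditions allow a redundant intercept and certain patterns of empty population cells. We then prove a corrected theorem by comparing two strata at a time, which reduces the problem to a polynomial equation in one unknown. The proof uses no derivatives and does not need the main rank condition of the original. It also shows more: each distribution comes from only finitely many parameter values. When no cell is empty, the result contains every true instance of the original statement. A second short argument covers, for any pattern of empty cells, every parameter at which the rank claim in the original proof holds.

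## 1. Introduction

Surveillance records often give the age and sex of a case but omit race/ethnicity. If the chance of omission differs between groups, a low recorded rate may reflect either little disease or poor recording. Before comparing groups, an analyst needs to know whether the data can tell these explanations apart.

Trangucci, Chen and Zelner (2023), henceforth TCZ, model disease and recording jointly, using census counts as denominators. Their Theorem 2.2 asserts that the model is locally identifiable under seven conditions. This paper corrects that assertion and gives it an elementary proof. All references to TCZ follow the arXiv text.

### 1.1. Alternative approaches

The closest work is the proof in Appendices D and E of TCZ, and we know of no later proof or correction. Following Mukerjee and Sutradhar (2002), TCZ bound the Fisher information from below by a Cramér–Rao argument. They then row-reduce the Jacobian of the means, treat one of its blocks by an induction involving Moore–Penrose inverses, and apply a theorem of Rothenberg (1971). One could skip the first step by working directly with the Jacobian, as in Catchpole and Morgan (1997). Neither route covers all parameters, since the Jacobian can lose rank at a locally identifiable point (Section 3.3).

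We compare distributions directly, as Miao, Ding and Geng (2016) do for normal outcomes. Three ingredients come from earlier work:

- Adding the recorded and unrecorded cases removes the missingness parameters. This is the row operation of TCZ.
- Inverse probability weights turn expected recorded counts into expected totals. This identity is standard in work on nonignorable nonresponse; see, for example, D'Haultfœuille (2010).
- In a Poisson-logit mean, the rate coefficient $\beta$ and its sum $\beta+\gamma$ with the recording coefficient play symmetric roles (Papadopoulos and Santos Silva, 2012). Our unknowns $a$ and $t$ correspond to this pair.

The step we add is the elimination leading to equation (6).

### 1.2. Considerations when correcting the statement

The printed theorem has counterexamples, so it cannot be proved as it stands. We remove its main rank condition and add two conditions. The first excludes an intercept from the span of the covariates. It is necessary, and TCZ use it in their appendix. The second restricts empty population cells. It holds automatically when there are none, and it cannot simply be omitted.

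### 1.3. Paper roadmap

Section 2 states and proves the corrected theorem. Section 3 gives the counterexamples, and Section 4 discusses the scope of the result. The appendix treats arbitrary patterns of empty cells and is not used in the main proof.

## 2. Methods

There are $I$ strata and $J$ race/ethnicity groups. Stratum $i$ has known covariates $\mathbf z_i\in\mathbb R^K$ and known population counts $\mathbf e_i=(E_{i1},\dots,E_{iJ})^T$, with $E_{ij}\ge0$. Let $\mathbf Z$ and $\mathbf E$ be the matrices with rows $\mathbf z_i^T$ and $\mathbf e_i^T$, and let $\mathbf 1$ denote a vector of ones. Call stratum $i$ *full* if $E_{ij}>0$ for every $j$.

In stratum $i$ we observe the number $X_{ij}$ of cases recorded as group $j$, and the number $M_i$ of cases with no recorded group. All counts are independent, with

$$
\begin{aligned}
X_{ij}&\sim\operatorname{Poisson}\big(p_{ij}\lambda_je^{\mathbf z_i^T\beta}E_{ij}\big),\\
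M_i&\sim\operatorname{Poisson}\Big(e^{\mathbf z_i^T\beta}\sum_j(1-p_{ij})\lambda_jE_{ij}\Big),\\
\operatorname{logit}p_{ij}&=\eta_j+\mathbf z_i^T\gamma .
\end{aligned}
\tag{1}
$$

The parameter is $\theta=(\lambda,\eta,\beta,\gamma)\in(0,\infty)^J\times\mathbb R^J\times\mathbb R^K\times\mathbb R^K$. The model is *locally identifiable at* $\theta$ if some neighborhood of $\theta$ contains no other parameter with the same distribution.

Theorem 2.2 of TCZ asserts local identifiability at every $\theta$ under the following conditions:

- **(S.a)** $\operatorname{rank}\mathbf E=J$.
- **(S.b)** $\operatorname{rank}\mathbf Z=K$.
- **(S.c)** $I\ge J+K$.
- **(S.d)** The recording probabilities lie in $(0,1)$.
- **(S.e)** Each $\lambda_j$ lies in $(0,\infty)$.
- **(S.f)** No row of $\mathbf E$ is zero.
- **(S.g)** $\operatorname{rank}\big[\operatorname{diag}(\mathbf E_{[:,1]})\mathbf Z\ \ \cdots\ \ \operatorname{diag}(\mathbf E_{[:,J]})\mathbf Z\ \ \ \mathbf E\big]>J+K$, where $\mathbf E_{[:,j]}$ is column $j$ of $\mathbf E$.

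Conditions (S.d) and (S.e) are built into the parameter space.

### 2.1. Identifiability properties of the model

**Theorem 2.1.** *Assume (S.a), (S.f) and the following:*

- **(T.a)** *$[\mathbf 1\ \ \mathbf Z]$ has rank $K+1$.*
- **(T.b)** *At least one of $\mathbf E$ and $[\mathbf 1\ \ \mathbf Z]$ keeps its rank when restricted to the full strata.*

*Then each distribution in model (1) is produced by only finitely many parameter values. In particular, the model is locally identifiable at every $\theta$.*

*Proof.* Fix a distribution in the model, and consider the parameters that produce it. They all share the means

$$
\xi_{ij}=\mathbb E[X_{ij}]=p_{ij}\lambda_je^{\mathbf z_i^T\beta}E_{ij},
\qquad
\tau_i=\mathbb E\Big[M_i+\sum_jX_{ij}\Big]=e^{\mathbf z_i^T\beta}\,\mathbf e_i^T\lambda>0,
\tag{2}
$$

and hence the ratios $s_{ij}=\xi_{ij}/\tau_i$. In a full stratum, (2) gives

$$
\sum_j\frac{s_{ij}}{p_{ij}}=1,\qquad\text{and therefore}\qquad\sum_js_{ij}<1.
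\tag{3}
$$

By (T.b) some stratum is full; call it stratum 1. By (T.a) the differences $\mathbf z_i-\mathbf z_1$ span $\mathbb R^K$. Put $a_i=e^{(\mathbf z_i-\mathbf z_1)^T\beta}$.

*Step 1: if stratum $i$ is full, then $a_i$ has at most $J+1$ possible values.* Write $a=a_i$ and $t=e^{(\mathbf z_i-\mathbf z_1)^T(\beta+\gamma)}$. The odds of recording in stratum $i$ are $t/a$ times those in stratum 1, so $p_{ij}/p_{1j}=p_{ij}+(t/a)(1-p_{ij})$. The known positive numbers $\rho_j=(\xi_{ij}/E_{ij})/(\xi_{1j}/E_{1j})$ therefore satisfy

$$
\rho_j=\frac{a\,p_{ij}}{p_{1j}}=t+(a-t)p_{ij}.
\tag{4}
$$

If $a=t$, then $a=\rho_1$. Otherwise $\rho_j\ne t$ for every $j$, and (4) gives

$$
\frac1{p_{ij}}=\frac{a-t}{\rho_j-t},\qquad
\frac1{p_{1j}}=\frac{\rho_j}{a}\cdot\frac{a-t}{\rho_j-t}.
$$

Substituting into (3), for strata $i$ and 1, yields

$$
\sum_j\frac{s_{ij}}{\rho_j-t}=\frac1{a-t},\qquad
\sum_j\frac{s_{1j}\rho_j}{\rho_j-t}=\frac a{a-t}.
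\tag{5}
$$

Subtract $t$ times the first equation from the second:

$$
\sum_j\frac{s_{1j}\rho_j-s_{ij}t}{\rho_j-t}-1=0.
\tag{6}
$$

After multiplication by $\prod_j(\rho_j-t)$, the left side is a polynomial in $t$ with known coefficients and degree at most $J$. Its constant term is $\big(\sum_js_{1j}-1\big)\prod_j\rho_j$, which is nonzero by (3). So $t$ has at most $J$ possible values, and each determines $a$ through the first equation of (5).

*Step 2: the values $a_i$ on the full strata determine $\beta$.* If $[\mathbf 1\ \ \mathbf Z]$ keeps its rank, this holds because the corresponding differences $\mathbf z_i-\mathbf z_1$ span $\mathbb R^K$. If $\mathbf E$ keeps its rank, write $\tau_i=a_i\,\mathbf e_i^T\nu$ with $\nu=e^{\mathbf z_1^T\beta}\lambda$. The equations for the full strata determine $\nu$. The other equations then determine all remaining $a_i$, and hence $\beta$.

*Step 3: $\beta$ determines $\theta$.* Given $\beta$, the totals $\tau_i$ determine $\mathbf E\lambda$, and so $\lambda$ by (S.a). Then $\xi_{ij}$ determines $p_{ij}$ whenever $E_{ij}>0$. By (S.f) every stratum $i$ has such a $j$, and

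$$
(\mathbf z_i-\mathbf z_1)^T\gamma=\operatorname{logit}p_{ij}-\operatorname{logit}p_{1j}.
$$

These equations determine $\gamma$. Finally, $\eta_j=\operatorname{logit}p_{1j}-\mathbf z_1^T\gamma$ for every $j$.

Thus finitely many parameters produce the distribution, and each has a neighborhood that excludes the others. ∎

### 2.2. Relation to the original conditions

Condition (T.a) is necessary. If it fails, then $\mathbf Z\mathbf b=c\mathbf 1$ for some $\mathbf b\ne\mathbf 0$ and some scalar $c$. Replacing $(\lambda,\beta)$ by $(e^{-uc}\lambda,\ \beta+u\mathbf b)$ then leaves (1) unchanged for every real $u$.

When no cell is empty, (S.f) and (T.b) hold automatically. We therefore have a complete answer in that case.

**Corollary 2.2.** *Suppose $\mathbf E$ has positive entries and rank $J$. If (T.a) holds, the model is locally identifiable at every parameter. If (T.a) fails, it is locally identifiable at none.*

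For positive $\mathbf E$, this proves the conclusion of TCZ whenever that conclusion is true, without using (S.c) or (S.g).

TCZ use (S.g) only to claim that the matrix

$$
\mathbf L(\lambda)=\big[\operatorname{diag}(\mathbf E\lambda)\mathbf Z\ \ \ \mathbf E\big],
$$

which they call $\mathbf L_2$, has rank $J+K$. Their proof depends on this claim, which can fail (Section 3.3). Where it holds, it is sufficient on its own, whichever cells are empty.

**Proposition 2.3.** *If $\mathbf L(\lambda)$ has rank $J+K$, the model is locally identifiable at $(\lambda,\eta,\beta,\gamma)$ for all $\eta$, $\beta$ and $\gamma$.*

The proof is in Appendix A.

## 3. Counterexamples

All three designs below satisfy (S.a)–(S.g).

### 3.1. A redundant intercept

Take $I=6$, $J=3$, $K=2$ and

$$
\mathbf A=\begin{bmatrix}1&1&1\\1&2&1\\1&1&2\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix},\quad
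\mathbf E=\begin{bmatrix}\mathbf A\\\mathbf B\end{bmatrix},\quad
\mathbf Z=\begin{bmatrix}\mathbf 1_3&\mathbf 0\\\mathbf 0&\mathbf 1_3\end{bmatrix}.
$$

Since $\det\mathbf A=1$ and $\det\mathbf B=4$, the matrix in (S.g) has rank $6>5$. The other conditions are immediate. However, $\mathbf z_i^T\mathbf 1=1$ for every $i$, so the substitution

$$
(\lambda,\eta,\beta,\gamma)\mapsto(e^u\lambda,\ \eta+v\mathbf 1,\ \beta-u\mathbf 1,\ \gamma-v\mathbf 1)
\tag{7}
$$

preserves the distribution for all real $u$ and $v$. The model is nowhere locally identifiable.

### 3.2. Empty population cells

Excluding the intercept does not repair the printed theorem. Extend the preceding design by a fourth group, absent from the first six strata. Add a seventh stratum with $\mathbf e_7=(0,0,1,1)^T$ and $\mathbf z_7=\mathbf 0$. Now $\mathbf E$ has rank 4, the matrix in (S.g) has rank $7>6$, and (T.a) holds.

Fix any $\theta$. For small $\varepsilon\neq0$, put $\lambda_3'=\lambda_3+\varepsilon$ and $\lambda_4'=\lambda_4-\varepsilon$. For $j=3,4$, put

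$$
\eta_j'=\operatorname{logit}\big(\lambda_jp_{7j}/\lambda_j'\big).
$$

These choices preserve $\xi_{73}$, $\xi_{74}$ and $\tau_7$, and hence the distribution in stratum 7.

Define the remaining coordinates of $\theta'$ by (7), with $u=\log(\lambda_3'/\lambda_3)$ and $v=\eta_3'-\eta_3$. This preserves the distribution in the first six strata. Since $\theta'\ne\theta$ and $\theta'\to\theta$ as $\varepsilon\to0$, the model is again nowhere locally identifiable. Thus (T.b) cannot be dropped from Theorem 2.1, even if (S.g) is assumed.

### 3.3. Singular information in a locally identifiable model

Take $I=5$, $J=3$, $K=1$ and

$$
\mathbf x=(1,2,3,1,2)^T,\quad \mathbf y=(1,1,1,2,2)^T,\quad
\mathbf E=[\mathbf x\ \ \ \mathbf y\ \ \ 6\cdot\mathbf 1-\mathbf x-\mathbf y],\quad \mathbf Z=\mathbf x.
$$

The column space in (S.g) contains the functions $1,x,y,x^2,xy$ evaluated at the five points $(x_i,y_i)$. A combination that vanishes at the three points with $y=1$ has the form $(y-1)(c+dx)$. If it also vanishes at the other two points, then $c=d=0$. Hence $\mathbf E$ has rank 3, and the rank in (S.g) is $5>4$. All cells are positive and $\mathbf x$ is not constant, so Theorem 2.1 gives local identifiability everywhere.

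At $\lambda=\mathbf 1$, however, $\mathbf L(\lambda)=[6\mathbf x\ \ \mathbf E]$ has rank 3. This contradicts the last lemma of Appendix D in TCZ.

The Fisher information can be singular as well. At $\lambda=\mathbf 1$, $\eta=\mathbf 0$, $\beta=\gamma=0$, differentiate in the direction

$$
\dot\lambda=(6,0,0)^T,\qquad\dot\beta=-1,\qquad\dot\eta=-2\dot\lambda,\qquad\dot\gamma=2.
$$

The derivative of $\log\xi_{ij}$ is $\dot\lambda_j+x_i\dot\beta+\tfrac12(\dot\eta_j+x_i\dot\gamma)=0$, and that of $\tau_i$ is $6x_i-6x_i=0$. Every Poisson mean has derivative zero, so the score in this direction vanishes identically.

## 4. Discussion

In the Wayne County analysis of TCZ, age and sex enter through sum contrasts, so (T.a) holds. Theorem 2.1 then applies to any area in which all 18 strata are inhabited and five full strata have linearly independent population vectors. We have not checked the census counts, and our counterexamples do not show that their empirical analysis is affected.

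### 4.1. Limitations

We do not classify all designs with empty cells. Condition (T.b) and the hypothesis of Proposition 2.3 are used only as sufficient conditions, and we make no general claim when both fail. Section 3.3 also shows that local identifiability does not guarantee the nonsingular information required by standard likelihood asymptotics.

### 4.2. Conclusion

Any two full strata determine their incidence rate ratio up to at most $J+1$ values. Under the conditions of Theorem 2.1, all parameters follow from these ratios by solving linear systems. When no cell is empty, local identifiability therefore needs only that $\mathbf E$ and $[\mathbf 1\ \ \mathbf Z]$ have full column rank.

## Appendix A. Local identifiability proof for arbitrary empty cells

*Proof of Proposition 2.3.* Define $\xi_{ij}$ and $\tau_i$ as in (2), now allowing $\tau_i=0$. The map $(\beta,\lambda)\mapsto(\tau_1,\dots,\tau_I)$ has Jacobian $\operatorname{diag}(e^{\mathbf z_i^T\beta})\,\mathbf L(\lambda)$, which has full column rank. The inverse function theorem, applied to $J+K$ coordinates with independent gradients, shows that this map is one-to-one near $(\beta,\lambda)$.

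A nearby parameter with the same distribution therefore has the same $\beta$ and $\lambda$. By the formula for $\xi_{ij}$, it also has the same $p_{ij}$ wherever $E_{ij}>0$. The $i$-th entry of

$$
\mathbf L(\lambda)\,\big(\gamma^T,\lambda_1\eta_1,\dots,\lambda_J\eta_J\big)^T
$$

equals $\sum_{j:\,E_{ij}>0}\lambda_jE_{ij}\operatorname{logit}p_{ij}$, so it is the same for both parameters. Since $\mathbf L(\lambda)$ has full column rank and every $\lambda_j$ is positive, the two parameters share $\gamma$ and $\eta$ as well. ∎
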